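# Optimal Gathering Rate and Logarithmic Lag in Planar Herding with a Single Speed-Limited Herder

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pursuer of bounded speed herds non-interacting evaders that obey an inverse square law of repulsion. Initially the evaders move no faster than the pursuer's top speed, and the pursuer is outside their convex hull. For a herd of positive area held asymptotically within a given radius of a fixed target, the best exponential gathering rate over all strategies is found in closed form. The circular law of Singh and Chakraborty attains this rate only up to a critical radius, and falls short by a factor tending to about 2.42. An open-loop strategy attains it at every radius. The same method makes the herd follow any known target that moves no faster than the pursuer's top speed, with error $O(\ln t)$. For a target moving straight at top speed, every pursuer path leaves almost every evader behind by this order. If the evaders have small velocities of their own, bounded by $\delta$, the largest target speed that can be followed is below the pursuer's by order $1/\ln(1/\delta)$. This holds both for two fully observed evaders and for an unobserved herd.

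## I. Introduction

In a herding problem, a pursuer must bring a group of evaders to a target although it can only repel them. Such problems arise in livestock handling, robotics and crowd control. Guarantees are available when several pursuers cooperate [3], or when one pursuer can chase the evaders in turn [4].

Singh and Chakraborty [1], [2] showed that one pursuer can herd any number of identical, non-interacting evaders under an inverse square law. Their pursuer circles or spirals around a fixed target, and the evaders converge locally to a common limit cycle. They observe that, for the circular law, the radius of the cycle and the convergence rate can be tuned independently. That tuning needs unlimited pursuer speed. Moreover, on their stable circular cycle the pursuer moves more than $\sqrt3$ times as fast as the evaders.

A related line of work treats the herd as a moving set [5]–[7]. It obtains confinement by averaging fast pursuer motions, and obstructions from the divergence of the repulsive field. We borrow both ideas. The result closest to tracking is that of Bressan, Mazzola and Nguyen [7], who make a herd follow a moving region. Their pursuer has no speed limit, and in the plane their hypotheses exclude the inverse square law. Ko and Zuazua [8] study guidance in a second-order model. Ranganathan et al. [9] optimize a speed-limited shepherd numerically for cohesive flocks, including moving targets. We know of no sharp bound in these works on the gathering rate or tracking error of a speed-limited pursuer.

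In this paper we prove such bounds for the model of [1]. Units are chosen so that the repulsion strength and the top speed equal 1. The evaders start at distance at least 1 from the pursuer, which starts outside their convex hull. Our results are these.

1. For a herd of positive area held asymptotically within distance $r$ of a fixed target, the optimal exponential gathering rate is exactly
$$\Lambda(r)=\frac12\left(\frac{2r^2}{1+\sqrt{1+4r^4}}\right)^{3/2}.$$
2. The best circular law has linearized rate $\Lambda(\min\{r,r_c\})$, where $r_c\approx0.895$. This never exceeds $0.207$, whereas $\Lambda(r)\to1/2$.
3. An open-loop pursuer can make the herd follow any target of speed at most 1, known in advance, with error $O(\ln t)$. If the target's speed is at most $v<1$, the error is eventually bounded independently of $v$.
4. Behind a target moving straight at speed 1, every pursuer path leaves almost every evader with a lag of at least $c\ln t$ for large $t$.
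5. If each evader may add a velocity of small size $\delta$, the critical target speed for two or more evaders is $1-\Theta(1/\ln(1/\delta))$. The obstruction holds even against full feedback.

Our strategies use fast motions along which the herd is unstable, and interrupt them rarely to turn the stretched direction of the herd into the compressed one. Exchanging these directions is the idea of Mañé and Bochi [10]. The resulting contraction resembles that near homoclinic tangencies [11], where growing passage times are also used [12]. The integration by parts in Lemma 5 is modeled on Chakerian's proof of Fáry's curvature inequality [13]. No theorem from these works is needed below.

## II. Preliminaries and Problem Formulation

### A. Evader Kinematics

Let $k$ be the repulsion strength and $V$ the pursuer's top speed. We measure length in units of $\sqrt{k/V}$ and time in units of $\sqrt{k/V^3}$. A pursuer path $p$ is *admissible* if it is 1-Lipschitz. Each evader obeys
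$$\dot x=f(x-p),\qquad f(y)=y/|y|^3. \tag{1}$$
Write $y=x-p=du$, with $d=|y|$ and heading $u=(\cos\theta,\sin\theta)$. Since $\dot p=f(y)-\dot y$, admissibility means that
$$(\dot d-d^{-2})^2+d^2\dot\theta^2\le1 \tag{2}$$
almost everywhere. Conversely, any $(d,\theta)$ satisfying (2), together with an initial position, defines an admissible pair $(x,p)$, which we call a *motion*. If the evader follows a curve of curvature $\kappa$, then $\dot\theta=\kappa d^{-2}$ and (2) becomes
$$(\dot d-d^{-2})^2+\kappa^2d^{-2}\le1. \tag{3}$$

**All evaders are assumed to start with $d\ge1$**, that is, with speed at most 1. This persists because $\dot d\ge d^{-2}-1$.

A *herd* is a nonempty compact set $K$ of such initial positions, finite or infinite, whose convex hull does not contain $p(0)$. The evader starting at $a$ is $x_a(t)$, and $K_t=\{x_a(t):a\in K\}$. A *$\delta$-disturbed* evader obeys $\dot x=f(x-p)+b(t)$, with its own measurable $b$ satisfying $|b|\le\delta$. Evaders are undisturbed unless stated otherwise.

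The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### B. Problem Formulation

The herd is *held within $r$* if $\limsup_{t\to\infty}\max_{a\in K}|x_a(t)|\le r$. Its *gathering rate* is $\liminf_{t\to\infty}(-t^{-1}\ln\operatorname{diam}K_t)$.

**Problem 1.** Maximize the gathering rate while holding the herd within $r$.

**Problem 2.** Given a target path $z(t)$ in advance, minimize the growth of $\max_{a\in K}|x_a(t)-z(t)|$.

All our strategies are open-loop. They steer a virtual *reference evader* and make the herd converge to it.

### C. Linearization Along a Motion

The Jacobian $Df(y)=d^{-3}(I-3uu^T)$ is symmetric, with eigenvalues $-2d^{-3}$ and $d^{-3}$. Hence the transition matrix $\Phi$ of $\dot\xi=Df(y)\xi$ along a motion of duration $L$ satisfies
$$\det\Phi=e^{-S},\qquad\|\Phi\|\le e^{S},\qquad S:=\int_0^Ld^{-3}dt\le L. \tag{4}$$

**Lemma 1.** *Let a $\delta$-disturbed evader start within $\rho$ of the reference evader, where $(\rho+\delta)e^{16L}\le1/2$. Its deviation $\xi$ satisfies $|\xi(t)|\le(\rho+\delta)e^{16t}$ on $[0,L]$, and*
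$$|\xi(L)|\le\|\Phi\|\rho+Ce^{32L}(\rho^2+\delta).$$

*Proof.* On $|y|\ge1/2$ we have $\|Df\|\le16$ and $\|D^2f\|\le C$. Gronwall's inequality gives the first bound and keeps $|\xi|\le1/2$. Thus $|\dot\xi-Df(y)\xi|\le C(\rho+\delta)^2e^{32t}+\delta$. Variation of constants and (4) give the second bound. ∎

In the moving frame $(u,u^\perp)$, with $\omega=\dot\theta$, the linearized system has matrix and eigenvalues
$$B=\begin{bmatrix}-2d^{-3}&\omega\\-\omega&d^{-3}\end{bmatrix},\qquad\lambda_{1,2}=-\tfrac12d^{-3}\pm\sqrt{\tfrac94d^{-6}-\omega^2}. \tag{5}$$
These eigenvalues agree with those found in [1]. Passing to this frame does not change the singular values of $\Phi$.

**Lemma 2.** *Let $d$ and $\omega>\frac32d^{-3}$ be constant, and put $\nu=(\omega^2-\frac94d^{-6})^{1/2}$. Any line through the origin is mapped to any other by $e^{\tau B}$ for some $\tau\in[0,\pi/\nu]$. The matrix $e^{\pi B/\nu}$ is scalar.*

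*Proof.* In a fixed real basis, $e^{\tau B}$ is a scalar multiple of the rotation through $\nu\tau$. ∎

For a $2\times2$ matrix with positive determinant, define the *distortion* $h(M)=\ln(\|M\|/\sqrt{\det M})\ge0$. By (4),
$$\|\Phi\|=e^{-S/2+h(\Phi)},\qquad h(\Phi)\le\tfrac32L. \tag{6}$$
We say that $G$ *aligns $M$ with $N$* if it maps a major axis of the ellipse $\{M\xi:|\xi|=1\}$ onto a line on which $|N\xi|/|\xi|$ is smallest.

**Lemma 3.** *If $G$ aligns $M$ with $N$, then*
$$h(NGM)\le|h(M)-h(N)|+h(G)+1.$$

*Proof.* Scale all determinants to 1, and put $\alpha=h(M)$, $\beta=h(N)$. In orthonormal singular bases, $M=\operatorname{diag}(e^\alpha,e^{-\alpha})$, $N=\operatorname{diag}(e^{-\beta},e^\beta)$, and $G$ is upper triangular. Then
$$NGM=\begin{bmatrix}g_{11}e^{\alpha-\beta}&g_{12}e^{-\alpha-\beta}\\0&g_{22}e^{\beta-\alpha}\end{bmatrix},$$
whose Frobenius norm is at most $\sqrt2\,e^{|\alpha-\beta|}\|G\|$. ∎

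### D. Initial Gathering

The next lemma lets us begin each construction with a very small herd.

**Lemma 4.** *Let $K$ be a herd, $x^0\in\mathbb R^2$, $|y^0|>1$ and $\rho>0$. Some admissible path of finite duration ends at $x^0-y^0$ with every evader within $\rho$ of $x^0$.*

*Proof.* Deferred to Appendix A. ∎

## III. Herding Around a Fixed Target

Let $d_r>1$ solve
$$d_r^{-4}+(rd_r)^{-2}=1. \tag{7}$$
By (3), this is the smallest constant distance from which an evader can be driven around a circle of radius $r$. Solving (7) gives $\Lambda(r)=\frac12d_r^{-3}$.

### A. A Bound for Every Strategy

We first show that no motion confined to the disc contracts area faster, on average, than this circular one.

**Lemma 5.** *If a motion satisfies $\limsup_{t\to\infty}|x(t)|\le r$, then*
$$\limsup_{t\to\infty}\frac1t\int_0^td^{-3}\le2\Lambda(r).$$

*Proof.* Since $\Lambda$ is continuous, we may enlarge $r$ slightly and discard an initial interval. So assume $|x|\le r$ throughout. Put $w=1/d\in(0,1]$ and $q=y/|y|^2$. Then $|q|\le1$, $|\dot q|=w^2|\dot y|$ and $\dot x\cdot q=w^3$. Integration by parts gives
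$$\int_0^tw^3\le2r+r\int_0^tw^2|\dot y|. \tag{8}$$
Expanding (2) and using $\dot w=-w^2\dot d$, we get $|\dot y|^2\le1-w^4-2\dot w$. For $\epsilon>0$ and $\beta=\sqrt{1+\epsilon-w^4}$, it follows that
$$|\dot y|\le\frac\beta2+\frac{|\dot y|^2}{2\beta}\le\beta-\frac{\dot w}\beta.$$
The expression $w^2\dot w/\beta$ is the time derivative of a function of $w$. Its integral therefore has modulus at most $\int_0^1w^2(1-w^4)^{-1/2}dw\le1$. Substituting in (8) and letting $\epsilon\to0$, we obtain
$$\int_0^tw^3\le3r+r\int_0^t\psi(w^3),\qquad\psi(w^3):=w^2\sqrt{1-w^4}.$$
The function $\psi$ is concave on $[0,1]$, because
$$\psi'(w^3)=\frac23\left(\frac{\sqrt{1-w^4}}w-\frac{w^3}{\sqrt{1-w^4}}\right)$$
decreases with $w$. By Jensen's inequality, every limit point $\bar w^3$ of $t^{-1}\int_0^tw^3$ satisfies $\bar w^3\le r\bar w^2\sqrt{1-\bar w^4}$. Hence $\bar w^4+\bar w^2/r^2\le1$, and (7) gives $\bar w\le1/d_r$. ∎

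**Theorem 6.** *Fix an admissible path and one evader $x_0(t)$. For almost every $a$ such that $\limsup_{t\to\infty}|x_a(t)|\le r$,*
$$\liminf_{t\to\infty}\frac1t\ln|x_a(t)-x_0(t)|\ge-\Lambda(r).$$
*In particular, a herd of positive area held within $r$ has gathering rate at most $\Lambda(r)$.*

*Proof.* Fix rationals $\lambda'>\lambda>\Lambda(r)$. Let $A_m$ be the set of $a$ for which $\int_0^nd^{-3}\le2\lambda n$ for all integers $n\ge m$. By Lemma 5, these sets cover the points under consideration.

For $n\ge m$, the injective map $a\mapsto x_a(n)$ has Jacobian at least $e^{-2\lambda n}$ on $A_m$, by (4). Therefore
$$\operatorname{area}\{a\in A_m:|x_a(n)-x_0(n)|\le e^{-\lambda'n}\}\le\pi e^{-2(\lambda'-\lambda)n}.$$
By the Borel–Cantelli lemma, almost every $a\in A_m$ belongs to only finitely many of these sets. Letting $\lambda'\downarrow\Lambda(r)$ proves the claim at integer times. By Lemma 1, a small separation grows by a factor of at most $e^{16}$ before the next integer time, so the claim holds for real $t$. ∎

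### B. An Optimal Strategy

**Theorem 7.** *For every herd and every $r>0$, some admissible path holds the herd within $r$ with gathering rate at least $\Lambda(r)$.*

*Proof.* The reference evader stays on the circle $|x|=r$, so we need only specify $d(t)$ subject to (3) with $\kappa=1/r$. Put $\bar d=d_r+2r$. Implied constants in this proof may depend on $r$.

**Step 1: Legs.** A *leg* with parameter $j$ starts at $d=\bar d$ and follows
$$\dot d=d^{-2}-\sqrt{1-(rd)^{-2}}$$
for time $j$. The right side is strictly decreasing and vanishes at $d_r$, so the solution decreases towards $d_r$. The leg then follows $\dot d=d^{-2}$ until $d=\bar d$, which takes time at most $\bar d^3/3$. Both parts satisfy (3). Let $M_j$ be the transition matrix of the leg in the moving frame.

**Step 2: Blocks.** A *pause* keeps $d=\bar d$, which also satisfies (3). During a pause, $\omega=1/(r\bar d^2)>\frac32\bar d^{-3}$. By Lemma 2, a pause of bounded duration has a matrix $G_j$ that aligns $M_j$ with $M_j$.

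Block $j$ consists of a leg, this pause, and the same leg again. Its duration is $L_j=2j+O(1)$, and its matrix is $\Phi_j=M_jG_jM_j$. Lemma 3 gives $h(\Phi_j)=O(1)$. Over the block, $S=(d_r^{-3}+o(1))L_j$. So (6) yields
$$\|\Phi_j\|=e^{-(\Lambda(r)+o(1))L_j}. \tag{9}$$

**Step 3: The nonlinear system.** Execute the blocks $j_0,j_0+1,\dots$, with $j_0$ large. Define $\rho_{j_0}=e^{-40L_{j_0}}$ and $\rho_{j+1}=2\|\Phi_j\|\rho_j$. Since $L_{j+1}-L_j$ is bounded and $\|\Phi_j\|\to0$, induction gives $\rho_j\le e^{-40L_j}$. As $\Lambda<1/2$, (9) then gives $Ce^{32L_j}\rho_j\le\|\Phi_j\|$.

Use Lemma 4 to start the first block with the herd within $\rho_{j_0}$ of the reference evader. By Lemma 1, the herd is within $\rho_j$ of it at the start of block $j$, and within $\rho_je^{16L_j}$ during that block. The block starts at a time $t_j\sim j^2$. Hence $L_j=o(t_j)$, and (9) gives $\ln\rho_j=-(\Lambda(r)+o(1))t_j$. Both conclusions follow. ∎

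Theorems 6 and 7 solve Problem 1 for herds of positive area. In the original units, the optimal rate is $\sqrt{V^3/k}\,\Lambda(r\sqrt{V/k})$.

### C. Comparison with the Circular Law

**Proposition 8.** *Let $r_c=(2\sqrt{13}/9)^{1/2}$. Among the limit cycles of the circular law of [1] with pursuer speed at most 1 and evader radius at most $r$, the largest linearized decay rate is $\Lambda(\min\{r,r_c\})$. Moreover, $\Lambda(r_c)=\frac12(4/13)^{3/4}\approx0.2066$.*

*Proof.* By (7), $d_r/r$ decreases with $r$ and equals $3/2$ at $r_c$, where $d_{r_c}^4=13/4$. This gives the value of $\Lambda(r_c)$.

Consider a cycle of radius $r'\le r$ and distance $d$. Put $\chi=d/r'$ and $s=\sqrt{(9-4\chi^2)_+}$. Then $\omega=\chi d^{-3}$, so by (5) the decay rate is $\frac12d^{-3}(1-s)$. This is at most $\Lambda(r)$, since $d\ge d_{r'}\ge d_r$.

We may assume $s<1$. By (3), $d^4\ge1+\chi^2\ge(13-s^2)/4$. Hence the rate is also at most
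$$\Lambda(r_c)(1-s)(1-s^2/13)^{-3/4}\le\Lambda(r_c).$$
The choice $r'=\min\{r,r_c\}$, $d=d_{r'}$ has $s=0$ and attains the stated value. ∎

**Remark 9.** As $r\to\infty$, Theorem 7 improves on the circular law by a factor tending to $(13/4)^{3/4}\approx2.42$. For $r>(3/4)^{1/4}$, its reference evader spends most of its time near the cycle that [1] identifies as a saddle.

The spiraling law of [1] does no better than the circular one. On its limit cycle the pursuer moves on a circle, and the linearized separation of two evaders again obeys (5). More generally, feedback from a single evader produces a path independent of the other evaders, so Theorem 6 applies to every such law.

## IV. Herding Behind a Moving Target

### A. Guiding the Reference Evader

Let $z$ be $v$-Lipschitz, with $v\le1$. Let $E=|z-x|$ be the error of the reference evader.

**Lemma 10.** *From any state with $d=2$ at time $t_0$, there is a motion with $1\le d\le2$ and*
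$$E(t)\le C+\big(E(t_0)-(1-v)(t-t_0)\big)_+\qquad(t\ge t_0).$$

*Proof.* Deferred to Appendix B. ∎

The next maneuver turns the herd and then restores the relative position of the pursuer.

**Lemma 11.** *From any state with $d=2$, and for any two lines through the origin, there is a motion of duration at most 80 with the following properties. It keeps $d=2$, returns $y$ to its initial value, and has a transition matrix mapping the first line to the second.*

*Proof.* Work in the moving frame, with $d=2$. First use $\omega=5/16$, so that $\nu=1/4$. By Lemma 2, the first line reaches the second within time $4\pi$.

Next choose $\gamma\in[2,4]$, and set
$$\nu=\frac{3}{16\sqrt{\gamma^2-1}},\qquad\omega=\gamma\nu.$$
Then $\omega^2-\nu^2=\frac94d^{-6}$. Use this $\omega$ for time $\pi/\nu<65$. By Lemma 2, this fixes every line in the moving frame, while $\theta$ advances by $\gamma\pi$. Choose $\gamma$ so that the total advance over both parts is a multiple of $2\pi$. The frame then returns to its initial position. Both parts have $\omega\le5/16$ and satisfy (2). ∎

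We call this maneuver a *loop*.

### B. Guiding the Herd

**Theorem 12.** *There are absolute constants $c,C$ such that, for every herd $K$ and every $v$-Lipschitz target $z$ with $v\le1$, the following hold.*

1. *Some admissible path gives, for all large $t$,*
$$\max_{a\in K}|x_a(t)-z(t)|\le C\ln t,\qquad\operatorname{diam}K_t\le e^{-ct}.$$
2. *If $v<1$, the bound $C\ln t$ can be replaced by $C$.*
3. *There is $\delta_K>0$, independent of $z$, such that if $0<\delta\le\delta_K$ and $v\le1-C/\ln(1/\delta)$, then one admissible path keeps all $\delta$-disturbed evaders from $K$ within $C$ of $z(t)$ for all large $t$.*

*Proof.* **Step 1: Blocks.** A leg with parameter $T$ now follows Lemma 10 for time $T$. The pursuer then stands still until $d=2$, which takes time at most $7/3$. A block consists of 48 legs, with a loop before each leg except the first.

Each loop is chosen as follows. Plan the next leg as if it began immediately, and let $N$ be its transition matrix. Let $M$ be the matrix of the block so far. Execute a loop aligning $M$ with $N$, and then execute the planned function $y(\cdot)$ with the resulting delay. The matrix $N$ is unchanged, since it depends only on $y(\cdot)$.

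The loop shifts the leg by at most 80 in time and 80 in space, so it changes the planned errors by at most 160. Hence there is an absolute $C_1$ such that, over a leg and its preceding loop, if any,
$$\max E\le E_{\rm start}+C_1,\qquad E_{\rm end}\le C_1+\big(E_{\rm start}-(1-v)T\big)_+. \tag{10}$$

**Step 2: Contraction.** By (6), a leg has distortion at most $H=\frac32(T+3)$, and a loop has distortion at most 120. By Lemma 3, appending a loop and a leg changes a distortion $h$ to at most $\max\{h,H\}+121$. The block therefore has distortion at most $H+47\cdot121$.

Since $d\le2$, the block has $S\ge48T/8=6T$. By (6), there is an absolute $T_0$ such that, for $T\ge T_0$, its duration and matrix satisfy
$$L\le50T,\qquad\|\Phi\|\le e^{-3T/2+C}\le e^{-T}. \tag{11}$$

**Step 3: The nonlinear system.** Put $T_\delta=\ln(1/\delta)/4000$, read as $\infty$ for undisturbed evaders. Assume $T_\delta\ge T_0$. Use blocks with parameters $T_0,T_1,\dots$, and define
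$$T_{j+1}=\min\{(1+\tfrac1{4000})T_j,\ T_\delta\},\qquad\rho_j=e^{-2000T_j}.$$
Then $\delta\le\rho_j^2$.

Lemma 4 brings the undisturbed herd within $\rho_0/2$ of a reference evader at the origin with $d=2$. If $\delta_K$ is small enough, Lemma 1 shows that the same path brings every disturbed evader within $\rho_0$ of it.

Suppose the deviation is at most $\rho_j$ at the start of block $j$. Enlarge the absolute constant $T_0$ if necessary. By Lemma 1 and (11), the deviation is at most $2e^{-1200T_j}$ during the block. At its end, the deviation is at most
$$\rho_j\big(e^{-T_j}+2Ce^{-400T_j}\big)\le\rho_je^{-T_j/2}\le\rho_{j+1}.$$
These bounds therefore hold for every $j$.

**Step 4: The error.** For undisturbed evaders, $T_j$ grows geometrically. At a large time $t$ in block $j$, we thus have $T_j\ge ct$ and $j\le C\ln t$. Step 3 and (10) give claim 1.

Once $(1-v)T_j\ge2C_1$, (10) gives $E_{\rm end}\le\max\{C_1,E_{\rm start}-C_1\}$. So eventually $E\le2C_1$. For undisturbed evaders this applies whenever $v<1$, proving claim 2. For disturbed evaders it applies whenever $(1-v)T_\delta\ge2C_1$, proving claim 3. ∎

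### C. Matching Lower Bounds

To keep up with a fast straight target, an evader must stay directly ahead of the pursuer. That position is unstable for the herd, as we now quantify.

Let $e_1,e_2$ be the coordinate vectors. Fix a closed disc $U$ about $e_1$, of radius $\epsilon_0\le1/4$, on which every entry of $Df-\operatorname{diag}(-2,1)$ has modulus at most $1/10$. Define the *lag* of a $\delta$-disturbed evader by
$$\ell(t)=(1+2\delta)t-x(t)\cdot e_1.$$

**Lemma 13.** *There are absolute $\eta,\delta_0>0$ such that, for $0\le\delta\le\delta_0$, the lag is nondecreasing. It increases by at least $\eta$ over every interval of length at least 1 that contains a time with $y\notin U$.*

*Proof.* Since $\dot d\ge d^{-2}-1-\delta$, we always have $d^{-2}\le1+\delta$. Hence $\dot\ell\ge1+\delta-f(y)\cdot e_1\ge0$.

On $|y|\ge1$, the nonnegative function $1-f(y)\cdot e_1$ vanishes only at $e_1$ and tends to 1 at infinity. By compactness, for small $\delta_0$ it is at least some $g_0>0$ whenever $|y|^{-2}\le1+\delta_0$ and $|y-e_1|\ge\epsilon_0/2$. As $|\dot y|\le3$, the last inequality holds for a time of at least $\epsilon_0/6$ within the given interval. Take $\eta=g_0\epsilon_0/6$. ∎

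Now let two evaders both have $y\in U$. Let $\xi=(\xi_1,\xi_2)$ be their difference, and put $m=|\xi_1|+|\xi_2|<1$. Suppose their disturbances differ by $b_2e_2$. Integrating $Df$ along the segment between them gives
$$|\dot\xi_1+2\xi_1|\le m/10,\qquad|\dot\xi_2-\xi_2-b_2|\le m/10. \tag{12}$$
If $b_2=0$, the function $W=|\xi_2|-|\xi_1|$ satisfies
$$\dot W\ge|\xi_2|+2|\xi_1|-m/5\ge\tfrac45|W|$$
almost everywhere. Since $|W|<1$, two undisturbed evaders with $y\in U$ throughout $[s,s+\tau]$ therefore satisfy
$$W(s)\le e^{-4\tau/5},\qquad W(s+\tau)\ge-e^{-4\tau/5}. \tag{13}$$

**Theorem 14.** *There are absolute constants $c,\delta_1>0$ for which the following hold.*

1. *For every admissible path and almost every $a$, we have $t-x_a(t)\cdot e_1\ge c\ln t$ for all large $t$.*
2. *Let $0<\delta\le\delta_1$. Two $\delta$-disturbed evaders $x,x'$ have a causal strategy which ensures, against every admissible pursuer strategy,*
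$$\limsup_{t\to\infty}\frac{\min\{x(t)\cdot e_1,\ x'(t)\cdot e_1\}}t\le1-\frac c{\ln(1/\delta)}.$$

*Proof.* **Claim 1.** Let $F_j$ be the set of initial positions for which $y\in U$ throughout $[3^j,3^{j+1}]$. At time $3^j$, these evaders lie in a translate of $U$. By (13), any two of them on the same vertical line are within $\exp(-\frac85 3^j)$ of each other. Their positions thus occupy an area of at most $\exp(-\frac85 3^j)$.

By (4), the flow up to time $3^j$ has Jacobian at least $\exp(-3^j)$. Hence
$$\operatorname{area}F_j\le\exp(-\tfrac35 3^j). \tag{14}$$
By the Borel–Cantelli lemma, almost every $a$ lies in only finitely many $F_j$. For such $a$, Lemma 13 gives $\ell(t)\ge\eta\log_3t-O(1)$.

**Claim 2.** Put $\xi=x'-x$ and $\tau=2\ln(1/\delta)$. Divide time into windows of length $2\tau$. In the first half of each window, neither evader uses its disturbance. At the midpoint they choose $\sigma=\pm1$ with $\sigma\xi_2=|\xi_2|$. In the second half, $x'$ uses $b=\sigma\delta e_2$ and $x$ uses none.

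Suppose both keep $y\in U$ for a whole window, and put $P=\sigma\xi_2-|\xi_1|$. At the midpoint, (13) gives $P\ge-\delta^{8/5}\ge-\delta/2$ for small $\delta$. In the second half, (12) and $m\le|P|+2|\xi_1|$ give
$$\dot P\ge P+3|\xi_1|+\delta-m/5\ge P-|P|/5+\delta.$$
For $P\ge-\delta/2$, the right side is at least $\frac45(P+\delta)>0$. At the end of the window, therefore,
$$P+\delta\ge\tfrac\delta2e^{4\tau/5}=\tfrac12\delta^{-3/5}.$$
For small $\delta$, this contradicts $|P|<1$.

By Lemma 13, the sum of the two lags thus increases by at least $\eta$ in every window. The upper limit in the claim is at most $1+2\delta-\eta/(8\ln(1/\delta))$, which proves it for small $\delta$. ∎

Theorems 12 and 14 match up to constant factors. They also determine the time needed for a long drive.

**Corollary 15.** *For a fixed herd of positive area, the least time needed to bring every evader into the half-plane $x\cdot e_1\ge L$ is $L+\Theta(\ln L)$ as $L\to\infty$.*

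*Proof.* The upper bound follows from Theorem 12 with $z(t)=te_1$.

For the lower bound, choose $j_0$ so that the right sides of (14), summed over $j\ge j_0$, total less than the area of $K$. This choice does not depend on the path. For each path, some $a\in K$ avoids every $F_j$ with $j\ge j_0$. Its lag is at least $\eta\log_3t-O(1)$, uniformly over paths. Crossing at time $t$ therefore requires $t-L\ge\eta\log_3t-O(1)$. Since also $t\ge L-O(1)$, the bound follows. ∎

**Remark 16.** The exceptional null set in claim 1 of Theorem 14 cannot be removed: an evader with $y=e_1$ can be pushed straight at speed 1 forever. Neither that claim nor Theorem 6 constrains a path tailored to the exact positions of finitely many undisturbed evaders. Claim 2 of Theorem 14 has no such exception.

## V. Conclusion

Under a speed limit, a herd of positive area held within radius $r$ can be gathered at rate $\Lambda(r)$ and no faster. Circling attains this rate up to the radius $r_c$, and rare alignment maneuvers attain it beyond. Such maneuvers also let the herd follow a known target as fast as the pursuer itself, with a logarithmic lag that is unavoidable for herds of positive area.

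The constants in Section IV have not been optimized, and the leading constant of the lag remains open. So does the optimal gathering rate for finitely many exactly known evaders.

## Appendix A

**Proof of Lemma 4.**

**Step 1: Retreat.** There are a unit vector $n$ and $\epsilon>0$ with $(a-p(0))\cdot n\ge\epsilon$ on $K$. Let $p(t)=p(0)-tn$. Then $\frac d{dt}(y\cdot n)=d^{-3}y\cdot n+1$, so $d\ge y\cdot n\ge\epsilon+t$. Each evader therefore travels a distance of at most $1/\epsilon$. The pursuer can thus reach any large distance $R$ from the origin while the herd stays in a disc independent of $R$.

**Step 2: Circling.** The pursuer now circles the origin at radius $R$ and speed 1. Put $X=x/R$ and $\mu=R^{-2}$, and let $\tau$ be the pursuer's polar angle. Then
$$\frac{dX}{d\tau}=\mu f\big(X-(\cos\tau,\sin\tau)\big).$$
Let $\bar f(X)$ be the average of $f(X-(\cos\tau,\sin\tau))$ over $\tau$. By smooth dependence on $\mu$, the map over one revolution is
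$$\Pi(X)=X+2\pi\mu\bar f(X)+O(\mu^2)$$
in the $C^1$ norm on $|X|\le1/4$. Here $\bar f(0)=0$ and $D\bar f(0)=-I/2$.

Choose $\beta\in(0,1/4]$ with $\|D\bar f+I/2\|\le1/4$ on $|X|\le\beta$. For large $R$, we have $\|D\Pi\|\le1-\mu$ on this disc and $|\Pi(0)|\le\mu\beta$. So $\Pi$ is a contraction of the disc into itself. For large $R$ the disc also contains the scaled herd.

After sufficiently many full revolutions, the herd is therefore arbitrarily close to a point $x^*$, and the pursuer is at a point $x^*-y^*$. Neither point depends on the number of revolutions, and $|y^*|\ge3R/4>1$.

**Step 3: Transfer.** Join $x^*$, with heading $y^*/|y^*|$, to $x^0$, with heading $y^0/|y^0|$, by a $C^1$ curve made of two left-turning arcs of curvature $\kappa$ and a segment. Add a full circle, so that its length is at least $2\pi/\kappa$. Let $d$ vary affinely with arclength from $|y^*|$ to $|y^0|$.

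Then $\dot d=O(\kappa)$ and $d\ge\min\{|y^*|,|y^0|\}>1$, so (3) holds for small $\kappa$. This is a fixed motion of finite duration. By Lemma 1, it delivers the herd to within $\rho$ of $x^0$, provided Step 2 used enough revolutions. ∎

## Appendix B

**Proof of Lemma 10.** We choose $\omega=\dot\theta$ with $|\omega|\le1/4$, and set
$$\dot d=d^{-2}-\sqrt{1-d^2\omega^2}.$$
This satisfies (2). It preserves $1\le d\le2$, since the right side is nonnegative at $d=1$ and negative at $d=2$. Throughout, $|\dot z-\dot x|\le2$. We repeat three phases in order.

**Phase 1: Waiting.** Use $\omega=0$ until $E\ge120$. This phase is skipped if the inequality already holds.

**Phase 2: Aiming.** Use $\omega=1/4$ until $u$ points at $z$. For a time $16\pi$ we have $E\ge120-32\pi>16$, so the direction of $z-x$ turns at rate at most $1/8$. The phase therefore ends within time $16\pi$.

**Phase 3: Chasing.** Keep $u=(z-x)/E$ until $E=4$, if that happens. Write $\dot z=z_\parallel u+z_\perp u^\perp$. Since $\dot x$ is parallel to $u$, we have $\omega=z_\perp/E$. Hence $|\omega|\le1/4$ and $d|\omega|\le|z_\perp|$. It follows that
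$$\frac d{dt}(E+d)=z_\parallel-\sqrt{1-d^2\omega^2}\le\sqrt{v^2-z_\perp^2}-\sqrt{1-z_\perp^2}\le-(1-v).$$

A waiting phase that follows a chase lasts at least 58 time units, so the switches do not accumulate. While waiting, $E\le120$.

Suppose an aiming phase begins at time $s$. Until the next waiting phase, the estimates above give
$$E(t)\le E(s)+48\pi+1-(1-v)(t-s).$$
Either $s=t_0$ or $E(s)=120$. The lemma follows with $C=121+48\pi$. ∎
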